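\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ew}{\mathbb{E}_\omega}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title{Convex Operator Score Matching at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical graphical models can be learned at any temperature by minimizing a convex loss that contains no partition function. The operator score matching of Shukla, Jayakumar and Lokhov removes the partition function from quantum Hamiltonian learning, but its loss is nonconvex. Its Polyak--\L{}ojasiewicz (PL) inequality is local, with constants that are not controlled as the system grows. Here we show that averaging the score over operator orderings and adding finitely many local counterterms makes the loss globally strongly convex, while its minimum stays exactly at the true parameters. For finite-range qudit and fermionic Hamiltonians on a lattice of any dimension, at any inverse temperature $\beta$, the PL inequality then holds on the whole parameter domain with a constant $e^{-O(\beta)}$ that is independent of the system size. A quadratic version applies to every bounded-degree graph, with exponentially small bias. On lattices we also bound the truncation and sampling errors, which gives an end-to-end guarantee from any initialization.
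\end{abstract}

\maketitle

\section{INTRODUCTION}

A thermal state $\rho\propto e^{-H}$ determines the interactions that produced it, and recovering them from measurements is a basic step in characterizing materials and quantum devices. In classical statistical physics this task reduces to convex optimization. Pseudolikelihood~\cite{besag}, score matching~\cite{hyv} and interaction screening~\cite{vuffray} each supply a loss that is convex, is built from local expectation values, and is minimized exactly by the true couplings. These properties persist at every temperature.

For quantum systems, the known methods give up at least one of them. The maximum-entropy estimator~\cite{aaks} is convex, and Ji and Wang~\cite{jiwang} recently proved that its curvature is uniform in the volume, but it needs the partition function. Efficient algorithms were found first at high temperature~\cite{hkt}, and then at every fixed temperature through sum-of-squares relaxations~\cite{blmt} and local searches~\cite{can,berg}. Energy--entropy inequalities give a hierarchy of convex relaxations~\cite{arty,affs}. The strongest optimization guarantee we know at low temperature is due to Yang~\cite{yang}. For lattice Pauli Hamiltonians, the drift of a candidate Gibbs sampler defines a vector field $\mathbf R$ with $(\theta-\theta^*)\cdot\mathbf R(\theta)\ge e^{-O(\beta)}\|\theta-\theta^*\|^2$, and following this field is nearly optimal in copies and time. That inequality compares each point with the target, and it does not provide a convex loss.

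Score matching was brought to density matrices by Shukla, Jayakumar and Lokhov~\cite{sjl} and, independently, by Dong and Leng~\cite{dl}. The main theorem of Ref.~\cite{sjl} is a Polyak--\L{}ojasiewicz (PL) inequality in a ball around the true parameters. Its radius and constant come from a compactness argument, so their dependence on size and temperature is unknown. The same paper finds numerically a spurious local minimum for two qubits, and it leaves open an analysis that handles nonconvexity, truncation and sampling together. Dong and Leng prove convexity and optimal sample complexity at high temperature. They also observe that the Kubo--Mori score is linear in the Hamiltonian, but that the associated loss cannot be evaluated directly from samples.

In this work, we make the PL inequality global and uniform in the system size, at every temperature. The two-qubit example shows that the loss has to be modified for this purpose. We use the fact that the operator score, averaged over all operator orderings, equals the commutator $[H_\theta,F_k]$. The nonlinear part of the score therefore has mean zero, and it is also nearly local. We let the optimizer add a local \emph{counterterm} of mean zero to each score. The counterterm absorbs almost all of the nonlinearity, but it cannot change the linear part. On lattices the result is a strongly convex, partition-function-free loss that vanishes exactly at the target (Theorem~\ref{thm:main}). To our knowledge, no such loss was known for noncommuting Hamiltonians at low temperature.

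The same construction gives a necessary and sufficient identifiability condition for arbitrary finite systems, and a least-squares estimator on every bounded-degree graph (Theorem~\ref{thm:general}). For the new loss on lattices, we then carry out the non-asymptotic analysis asked for in Ref.~\cite{sjl} (Theorem~\ref{thm:samples}).

\section{LEARNING PROBLEM AND CONVEX OPERATOR SCORE MATCHING}

\subsection{Problem formulation}

Let $H_\theta=\sum_{a=1}^m\theta_ah_a$ with known Hermitian $h_a$. The data are copies of $\rho\propto e^{-H'}$, where $H'=H_{\theta^*}$. The inverse temperature is absorbed into the parameters, so that
\begin{equation}
\theta^*\in\Theta:=[-\beta,\beta]^m,\qquad\beta\ge1 .
\end{equation}
Higher temperatures are included by taking $\beta=1$. We also fix direction operators $F_k$.

The $n$ sites are the vertices of a connected graph with distance $d$ and balls $B(x,\ell)$. Each site carries a qudit, or a fixed number of fermionic modes, of total dimension $q$. The operators supported on a set $U$ form a full matrix algebra $\cA_U$ of size $q^{|U|}$. We write $\|\cdot\|$ for the operator norm or the Euclidean norm, $\tau$ for the normalized trace, and $\|A\|_\tau^2=\tau(A^\dagger A)$. We use the following assumptions, with $g\ge2$ and integers $R,D\ge1$.
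\begin{itemize}
\item[(A1)] \emph{Locality.} Each $h_a$ is attached to a site $x_a$ and lies in $\cA_{B(x_a,R)}$. For fermions it is even. Each $F_k$ is supported on one site $y_k$. All these operators have norm at most $1$. Each site has at most $g$ neighbors, $g$ terms and $g$ directions.
\item[(A2)] \emph{Completeness.} For some $\gamma>0$ and all $u\in\mathbb R^m$, $\sum_k\|[H_u,F_k]\|_\tau^2\ge\gamma\|u\|^2$.
\item[(A3)] \emph{Lattice growth.} $|B(x,\ell)|\le g(1+\ell)^D$ for all $x$ and $\ell$.
\end{itemize}
For both statistics, $h_a$ commutes with $\cA_U$ when $U$ misses $B(x_a,R)$. We abbreviate $d_{ak}=d(x_a,y_k)$. The letter $C$ denotes positive constants that depend only on $q,g,R,\gamma$, and on $D$ when (A3) is assumed. Its value may change between occurrences.

\subsection{Construction of the loss}

\textbf{Scores for all orderings.} For $\omega\in\mathbb R$, put
\begin{equation}
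s=s(\omega)=\frac1{1+e^{-\omega}},\qquad\alpha=\alpha(\omega)=\pi(1+\omega^2)\,s(1-s).
\end{equation}
Define the score $S_k^\omega(\theta)$ as the unique solution $S$ of
\begin{equation}
(1-s)\,Se^{-H_\theta}+s\,e^{-H_\theta}S=\alpha\,[F_k,e^{-H_\theta}].
\label{eq:score}
\end{equation}
Up to normalization, this is the one-parameter family of Ref.~\cite{dl}. As $s\to0$, the operator $S/\alpha$ tends to the score $[F_k,e^{-H_\theta}]e^{H_\theta}$ of Ref.~\cite{sjl}.

Let $\Ew$ denote the average with the Cauchy density $1/[\pi(1+\omega^2)]$. Our choice of $\alpha$ keeps the scores bounded and quasi-local uniformly in $\omega$, and it gives the sum rule (Appendix~\ref{app:ibp})
\begin{equation}
\Ew S_k^\omega(\theta)=[H_\theta,F_k].
\label{eq:sumrule}
\end{equation}
Square-integrable families $X=(X^\omega)_{\omega\in\mathbb R}$ form a real Hilbert space with inner product $(\cdot,\cdot)_\rho$ and norm
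\begin{equation}
\|X\|_\rho^2=\Ew\big\langle(1-s)X^{\omega\dagger}X^\omega+sX^\omega X^{\omega\dagger}\big\rangle_\rho\;\le\;\|X\|_*^2:=\Ew\|X^\omega\|^2 .
\end{equation}
A single operator is regarded as a constant family. With $S_k^*=S_k(\theta^*)$, the averaged loss is
\begin{equation}
\cL_{\rm av}(\theta)=\sum_k\|S_k(\theta)-S_k^*\|_\rho^2 .
\end{equation}

\textbf{Counterterms.} Fix integers $r\ge5R$ and $J\ge1$, and cut $\mathbb R$ into $J$ intervals of equal Cauchy probability. Let $\cY_k$ be the space of families that take values in $\cA_{B(y_k,r+R)}$, are constant on each interval, and satisfy $\Ew Y^\omega=0$. Its dimension is bounded independently of $n$. Our loss is
\begin{equation}
\cL_{\rm ct}(\theta)=\sum_k\min_{Y_k\in\cY_k}\|S_k(\theta)+Y_k-S_k^*\|_\rho^2 .
\label{eq:loss}
\end{equation}
It is nonnegative, and $\cL_{\rm ct}(\theta^*)=0$.

The counterterms can also be optimized together with $\theta$. Let $\theta^{k,\ell}$ be $\theta$ with all entries having $d_{ak}>\ell$ set to zero. Let $\mathsf P$ replace a family by its Cauchy average on each interval. Then
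\begin{gather}
S_k(\theta)=[H_\theta,F_k]+\bar Y_k(\theta)+T_k(\theta),\label{eq:split}\\
\bar Y_k(\theta):=\mathsf PS_k(\theta^{k,r})-[H_\theta,F_k],\qquad T_k(\theta):=S_k(\theta)-\mathsf PS_k(\theta^{k,r}).\notag
\end{gather}
Since $[H_{\theta^{k,r}},F_k]=[H_\theta,F_k]$, the sum rule gives $\bar Y_k(\theta)\in\cY_k$ and $\Ew T_k^\omega(\theta)=0$. Shifting $Y_k$ by $\bar Y_k(\theta)$ shows that $\cL_{\rm ct}(\theta)=\min_Y\cL_{\rm joint}(\theta,Y)$, where
\begin{equation}
\cL_{\rm joint}(\theta,Y)=\sum_k\big\|[H_\theta,F_k]+Y_k+T_k(\theta)-S_k^*\big\|_\rho^2 .
\label{eq:joint}
\end{equation}
We use the Euclidean norm $\|Y\|^2=\sum_k\Ew\|Y_k^\omega\|_\tau^2$. Lemma~\ref{lem:local} below gives a constant $C_0$, independent of $r$ and $J$, with $\|\bar Y_k^\omega(\theta)\|\le C_0\beta^3$ on $\Theta$. Let $\cK$ be the convex set of pairs $(\theta,Y)$ with $\theta\in\Theta$, $Y_k\in\cY_k$ and all $\|Y_k^\omega\|\le C_0\beta^3$. It contains the point $(\theta^*,\bar Y(\theta^*))$, where $\cL_{\rm joint}$ vanishes.

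\textbf{Estimability.} For every family $X$, integration by parts (Appendix~\ref{app:ibp}) gives
\begin{gather}
\|X-S_k^*\|_\rho^2=\langle\mathsf O_k[X]\rangle_\rho+\|S_k^*\|_\rho^2,\label{eq:estimable}\\
\mathsf O_k[X]:=\Ew\Big[(1-s)X^\dagger X+sXX^\dagger-\alpha[X^\dagger,F_k]-\alpha[F_k^\dagger,X]\Big].\notag
\end{gather}
Up to a constant, $\cL_{\rm av}$ and $\cL_{\rm joint}$ are therefore expectations of known observables, and no partition function appears. The minimum in Eq.~\eqref{eq:loss} is a least-squares problem of bounded size for each $k$.

\subsection{Choosing directions}

The directions proposed in Ref.~\cite{sjl} need no change. Suppose the $h_a$ are distinct non-identity Pauli strings and the $F_k$ are all the single-site $\sigma^x$ and $\sigma^z$. For fixed $k$, the nonzero commutators $[h_a,F_k]=2h_aF_k$ are orthogonal, and every $a$ has at least one such $k$. Thus (A2) holds with $\gamma=4$. The same argument applies to distinct non-identity even Majorana monomials with Majorana directions. Condition (A2) involves neither the state nor the temperature.

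\section{RESULTS}

\subsection{Global PL inequality}

\begin{theorem}[Global strong convexity]\label{thm:main}
Assume (A1)--(A3). There is a constant $C_*$, depending only on $q,g,R,\gamma,D$, such that the following holds with $r=\lceil C_*\beta^2\rceil$ and $J=\lceil e^{C_*\beta}\rceil$, for every $n$, every $\beta\ge1$ and every $\theta^*\in\Theta$.

(a) There are $\mu=e^{-C\beta}$ and $L=C$ such that $\mu\preceq\nabla^2\cL_{\rm ct}(\theta)\preceq L$ for all $\theta\in\Theta$. Consequently,
\begin{equation}
\tfrac12\|\nabla\cL_{\rm ct}(\theta)\|^2\ge\mu\,\cL_{\rm ct}(\theta)\qquad\text{for all }\theta\in\Theta .
\label{eq:pl}
\end{equation}
Projected gradient descent with step $1/L$ satisfies $\|\theta_t-\theta^*\|\le(1-\mu/L)^t\|\theta_0-\theta^*\|$ from every $\theta_0\in\Theta$.

(b) The joint loss satisfies $\nabla^2\cL_{\rm joint}\succeq e^{-C\beta^{2D+1}}$ on all of $\cK$.

(c) Without counterterms, $\nabla^2\cL_{\rm av}\succeq\mu$ on the set of $\theta\in\Theta$ with $\|\theta-\theta^*\|_\infty\le\delta_0$, where $\delta_0=e^{-C\beta}$. The loss $\cL_{\rm av}$ satisfies \eqref{eq:pl} on this set.
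\end{theorem}

The proof is in Appendix~\ref{app:pl}. Part (c) is the direct counterpart of the local theorem of Ref.~\cite{sjl}, with a size-independent constant and a size-independent radius in every coordinate. Parts (a) and (b) remove the radius.

Convexity is inherited by every closed convex submodel $\Theta'\subseteq\Theta$, such as one with translation-invariant couplings or with some terms omitted. This holds even if $\theta^*\notin\Theta'$. Since $\frac\mu2\|\theta-\theta^*\|^2\le\cL_{\rm ct}(\theta)\le\frac L2\|\theta-\theta^*\|^2$, the unique minimizer over $\Theta'$ lies within $\sqrt{L/\mu}\,\operatorname{dist}(\theta^*,\Theta')$ of $\theta^*$.

The exponential decay of $\mu$ cannot be avoided for this loss. Take two qubits with Pauli directions, $H'=\beta(\sigma_1^z+\sigma_2^z)$ and $H_u=\sigma_1^z+\sigma_2^z+\sigma_1^z\sigma_2^z$. Up to a constant, $H_u$ shifts only the highest level. Hence $\partial_uS_k(\theta^*)$ only connects states of Gibbs weight at most $e^{-2\beta}$, and by Lemma~\ref{lem:local} the curvature along $u$ is at most $C\beta^6e^{-2\beta}$.

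\subsection{General systems and general graphs}

Two variants of the loss are exactly quadratic. Let $\cL_\infty$ be the loss \eqref{eq:loss} with all mean-zero families allowed as counterterms. Let $\cL_{\rm lin}$ keep the finite spaces $\cY_k$ but drop the remainder $T_k$:
\begin{equation}
\cL_{\rm lin}(\theta)=\sum_k\min_{Y_k\in\cY_k}\big\|[H_\theta,F_k]+Y_k-S_k^*\big\|_\rho^2 .
\end{equation}
By Eq.~\eqref{eq:estimable}, minimizing $\cL_{\rm lin}$ is a sparse linear problem. Its coefficients are expectations of fixed observables on balls of radius $r+R$, and no matrix exponential is needed.

\begin{theorem}[Quadratic losses]\label{thm:general}
(a) For arbitrary Hermitian $h_a$ and arbitrary $F_k$ on a finite-dimensional Hilbert space, $\cL_\infty$ is a positive semidefinite quadratic form in $\theta-\theta^*$ on $\mathbb R^m$. Its minimizers determine $H'$ up to an additive constant if and only if every element of $\operatorname{span}_{\mathbb R}\{h_a\}$ that commutes with all $F_k$ is a multiple of the identity.

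(b) Assume only (A1) and (A2). For all $r\ge5R$ and $J\ge1$, the loss $\cL_{\rm lin}$ is a quadratic polynomial with $e^{-C\beta}\preceq\nabla^2\cL_{\rm lin}\preceq C$. Its minimizer $\tilde\theta\in\mathbb R^m$ satisfies
\begin{equation}
\frac1n\|\tilde\theta-\theta^*\|^2\le e^{C\beta}\big(J^{-1/2}+e^{-r/(C\beta)}\big).
\end{equation}
\end{theorem}

The identifiability theorem of Ref.~\cite{sjl} imposes the condition in (a) on the whole algebra generated by the $h_a$. For $\cL_\infty$ the linear span is enough.

\subsection{Truncation and finite samples}

\begin{theorem}[End-to-end guarantee]\label{thm:samples}
Work in the setting of Theorem~\ref{thm:main}.

(a) Projected stochastic gradient descent on $\cL_{\rm joint}$ can be run with one copy of $\rho$ per step, measuring only on disjoint balls of radius at most $\bar\ell$, so that from any starting point in $\cK$ the $N$th iterate satisfies
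\begin{equation}
\max_a\mathbb E|\hat\theta_a-\theta_a^*|^2\le e^{C\beta^{2D+1}}\Big(\frac1N+e^{-\bar\ell/(C\beta)}\Big).
\label{eq:rate}
\end{equation}

(b) Let $0<\epsilon,\delta<1$. Running this method on $\cL_{\rm joint}$ and then on $\cL_{\rm av}$, with medians over independent runs, gives $\|\hat\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$. The number of copies is at most
\begin{equation}
\big(e^{C\beta}\epsilon^{-2}+e^{C\beta^{2D+1}}\big)\log\frac{2m}\delta,
\label{eq:copies}
\end{equation}
and the measurement radius is at most $C\beta\,[\beta^{2D+1}+\log(1/\epsilon)]$.
\end{theorem}

The proof is in Appendix~\ref{app:samples}. The two terms in Eq.~\eqref{eq:rate} are the sampling error and the truncation error, and neither depends on $n$. The first term in Eq.~\eqref{eq:copies} has the form of the lower bound of Ref.~\cite{hkt}, and it is free of the factors of $\log(1/\epsilon)$ in Refs.~\cite{can,berg,yang}. At moderate precision, the bound of Ref.~\cite{yang} has the better dependence on $\beta$.

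\section{DISCUSSION}

Noncommuting lattice Hamiltonians admit, at every temperature, a loss that is convex, quasi-local and exact at the target, as pseudolikelihood is for classical models. In the form $\cL_{\rm joint}$ it is also linear in the data state. The spurious minima of operator score matching thus come from the choice of loss, and a bounded number of auxiliary variables per site removes them.

Three limitations remain. First, there are $\exp[O(\beta^{2D})]$ counterterm variables per site. This number depends on neither $n$ nor $\epsilon$, but it is large at low temperature. Second, Theorem~\ref{thm:samples} counts copies and iterations. The work per iteration is linear in $n$, but we have not optimized the circuits for the local measurements, and we claim no improvement over the running time of Ref.~\cite{yang}. Third, on graphs of exponential growth our finite loss $\cL_{\rm lin}$ has a small bias. We do not know whether a loss of bounded size per site can be both exact and uniformly convex there.

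\appendix

\section{Sum rule and integration by parts}\label{app:ibp}

Let $K=[H_\theta,\cdot\,]$. In an eigenbasis of $H_\theta$, it multiplies the $(i,j)$ entry of an operator by $\nu=E_i-E_j$. We solve Eq.~\eqref{eq:score} entry by entry and use
\[
s(1-s)\,\frac{1-e^{-\nu}}{1-s+se^{-\nu}}=s(\omega)-s(\omega-\nu).
\]
This gives
\begin{equation}
S_k^\omega(\theta)=\pi(1+\omega^2)\,\big[s(\omega)-s(\omega-K)\big]F_k .
\label{eq:spectral}
\end{equation}
Since $s(\omega)-s(\omega-\nu)=\nu\int_0^1s'(\omega-v\nu)\,dv$ and $\int s'=1$, Eq.~\eqref{eq:sumrule} follows. The sum rule is a form of the resolvent representation of the logarithm. Combining that representation with a minimization of quadratic forms is an idea that goes back to Refs.~\cite{pw,kosaki}.

The logistic density has the representation $s'(y)=\frac1{2\pi}\int\phi(t)e^{-\im ty}dt$ with $\phi(t)=\pi t/\sinh\pi t$. We insert it in Eq.~\eqref{eq:spectral} and integrate by parts, which turns $1+\omega^2$ into $1-\partial_t^2$. The result is
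\begin{equation}
S_k^\omega(\theta)=\sum_{j=1}^3\int_0^1dv\int_{\mathbb R}dt\;e^{-\im\omega t}\,c_j(t,v)\,e^{\im vtK}K^jF_k ,
\label{eq:time}
\end{equation}
with $c_1=(\phi-\phi'')/2$, $c_2=-\im v\phi'$ and $c_3=v^2\phi/2$. In particular $|c_j(t,v)|\le Ce^{-3|t|}$. Only real-time evolution appears, and it preserves the operator norm.

Finally, Eq.~\eqref{eq:score} at $\theta^*$ gives the integration-by-parts identity of Refs.~\cite{sjl,dl} in the form
\[
(X,S_k^*)_\rho=\operatorname{Re}\Ew\Tr X^\dagger\big[(1-s)S_k^*\rho+s\rho S_k^*\big]
=\operatorname{Re}\Ew\,\alpha\Tr X^\dagger[F_k,\rho]
=\operatorname{Re}\Ew\,\alpha\langle[X^\dagger,F_k]\rangle_\rho .
\]
Expanding the square proves Eq.~\eqref{eq:estimable}.

\section{Lower bounds on the weighted norm}\label{app:lower}

We need to know that a family cannot be small in $\|\cdot\|_\rho$ unless its mean is small. For the Kubo--Martin--Schwinger norm, whose weights are geometric means of Gibbs probabilities, local lower bounds were introduced in Ref.~\cite{can} and sharpened to $e^{-O(\beta)}$ in Refs.~\cite{yang,jiwang}. We need the minimum of the two probabilities in place of their geometric mean, and we give a direct proof.

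\begin{lemma}\label{lem:lower}
Assume (A1), and let $U$ be a nonempty set of sites.

(a) If $X$ takes values in $\cA_U$, then $\|X\|_\rho^2\ge e^{-C\beta|U|}\,\Ew\|X^\omega\|_\tau^2$.

(b) If $U=B(x,2R)$ and $X$ is any family whose mean $A=\Ew X^\omega$ lies in $\cA_U$, then $\|X\|_\rho^2\ge e^{-C\beta}\|A\|_\tau^2$.
\end{lemma}

\begin{proof}
Write $H'=H_0+V$, where $V$ collects the terms for which $B(x_a,R)$ meets $U$. Then $\|V\|\le w:=C\beta|U|$, and we take $w\ge1$. Since $H_0$ commutes with the full matrix algebra $\cA_U$, the Hilbert space factorizes with $\cA_U$ acting on the first factor and $H_0$ on the second. Put $Z_0=\Tr e^{-H_0}$ and $\rho_0=e^{-H_0}/Z_0$. The state $\rho_0$ commutes with $\cA_U$ and agrees with $\tau$ on it. Also $\Tr e^{-H'}\le e^wZ_0$.

(a) Let $\psi$ be a unit vector of the first factor, and let $e_j$ be an eigenbasis of $H_0$ in the second. Jensen's inequality gives
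\[
\sum_j\langle\psi\otimes e_j|e^{-H'}|\psi\otimes e_j\rangle\ge e^{-w}q^{-|U|}Z_0 .
\]
Hence $\langle P\rangle_\rho\ge e^{-2w}\tau(P)$ for every positive $P\in\cA_U$. Apply this to $X^\dagger X$ and $XX^\dagger$.

(b) Normalize $\|A\|_\tau=1$, so that $\|A\|\le q^{|U|/2}\le C$. Work in an eigenbasis of $H'$ with Gibbs weights $p_i$. By Jensen's inequality,
\begin{equation}
\|X\|_\rho^2=\Ew\sum_{ij}\big[(1-s)p_j+sp_i\big]|X_{ij}^\omega|^2\;\ge\;Q:=\sum_{ij}\min(p_i,p_j)|A_{ij}|^2 .
\label{eq:Q}
\end{equation}

Let $\varphi(y)=1/[2\max(1,|y|)]$ and $\chi(\nu)=\frac12-\frac\nu w\varphi(\frac\nu w)$. Then $0\le\chi\le1$, with $\chi=1$ for $\nu\le-w$ and $\chi=0$ for $\nu\ge w$. With $K'=[H',\cdot\,]$, split $A=A_1+A_2$, where
\[
A_1=\chi(K')A=\tfrac12A-w^{-1}\varphi(K'/w)[V,A].
\]
Both $\varphi$ and $\varphi'$ are square integrable, so $\varphi$ has an integrable Fourier transform. Thus $\varphi(K'/w)$ is an integral of time evolutions and increases operator norms by at most an absolute constant. Since $\|[V,A]\|\le2w\|A\|$, the positive operator
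\[
P=A_1^\dagger A_1+A_2A_2^\dagger
\]
satisfies $\|P\|\le C$.

We compare the expectations of $P$ in $\rho$ and in $\rho_0$. With $\nu=E_i-E_j$ we have $p_i/p_j=e^{-\nu}$. Hence $p_j\le e^w\min(p_i,p_j)$ where $\chi(\nu)\ne0$, and $p_i\le e^w\min(p_i,p_j)$ where $\chi(\nu)\ne1$. It follows that
\[
\langle P\rangle_\rho=\sum_{ij}\big[\chi(\nu)^2p_j+(1-\chi(\nu))^2p_i\big]|A_{ij}|^2\le e^wQ .
\]
On the other hand, $A^\dagger$ commutes with $\rho_0$, so Cauchy--Schwarz gives
\[
1=\langle A^\dagger A_1\rangle_{\rho_0}+\langle A_2A^\dagger\rangle_{\rho_0}
\le\langle A_1^\dagger A_1\rangle_{\rho_0}^{1/2}+\langle A_2A_2^\dagger\rangle_{\rho_0}^{1/2}.
\]
Therefore $\langle P\rangle_{\rho_0}\ge1/2$.

The relative entropy satisfies $\Tr\rho_0(\log\rho_0-\log\rho)\le2w$. The Gibbs variational principle and the Golden--Thompson inequality then give $\langle G\rangle_{\rho_0}\le2w+\log\langle e^G\rangle_\rho$ for every Hermitian $G$. Take $G=6wP$ and use $e^G\preceq1+e^{\|G\|}G$:
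\[
3w\le2w+6w\,e^{6w\|P\|}\langle P\rangle_\rho .
\]
Hence $Q\ge\frac16e^{-w-6w\|P\|}\ge e^{-C\beta}$.
\end{proof}

The commutator $[H_u,F_k]$ lies in $\cA_{B(y_k,2R)}$. Lemma~\ref{lem:lower}(b) and (A2) therefore give a number $\mu=e^{-C\beta}\le1$ such that
\begin{equation}
\Ew X_k^\omega=[H_u,F_k]\ \text{ for all }k\quad\Longrightarrow\quad\sum_k\|X_k\|_\rho^2\ge\mu\|u\|^2 .
\label{eq:coercive}
\end{equation}
This $\mu$ does not depend on $r$ or $J$. In the other direction, (A1) gives
\begin{equation}
\sum_k\|[H_u,F_k]\|^2\le C\|u\|^2 .
\label{eq:upper}
\end{equation}

\section{Locality of the scores}\label{app:local}

For a tuple $\ba=(a_1,\dots,a_p)$ write $|\ba|=p$, $\partial_\ba=\partial_{\theta_{a_1}}\cdots\partial_{\theta_{a_p}}$ and $d_{\ba k}=\max_id_{a_ik}$. For the empty tuple, $d_{\ba k}=0$.

\subsection{Derivatives and truncation}

\begin{lemma}\label{lem:local}
Assume (A1). There is $\xi=C\beta\ge1$ such that, for all $\theta\in\Theta$ and $\omega\in\mathbb R$,
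\begin{align}
\|\partial_\ba S_k^\omega(\theta)\|+\|\partial_\omega\partial_\ba S_k^\omega(\theta)\|&\le C\beta^3e^{-4d_{\ba k}/\xi}&&(|\ba|\le3),\label{eq:deriv}\\
\|S_k^\omega(\theta)-S_k^\omega(\theta^{k,\ell})\|&\le C\beta^4e^{-\ell/\xi}&&(\ell\ge5R).\label{eq:trunc0}
\end{align}
If (A3) also holds, then for $|\ba|\le2$ and $\ell\ge0$,
\begin{equation}
\big\|\partial_\ba\big[S_k^\omega(\theta)-S_k^\omega(\theta^{k,\ell})\big]\big\|\le C\beta^{D+4}e^{-(\ell+d_{\ba k})/\xi}.
\label{eq:trunc}
\end{equation}
\end{lemma}

\begin{proof}
Let $A=K^jF_k$ with $j\le3$. It lies in $\cA_{B(y_k,6R)}$ and is a polynomial in the parameters with $d_{ak}\le5R$. On $\Theta$, both $A$ and its derivatives have norm at most $C\beta^3$.

We first recall the Lieb--Robinson bound~\cite{lr}. Put $f_a(t)=\|[e^{\im tK}h_a,A]\|$. Only terms with $d(x_a,x_b)\le2R$ contribute to $Kh_a$. Differentiate the commutator in $t$ and apply the Jacobi identity. One of the two resulting terms generates a unitary conjugation and does not change the norm. Hence, for $t\ge0$,
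\[
f_a(t)\le f_a(0)+2\beta\sum_{b:\,d(x_a,x_b)\le2R}\int_0^tf_b(t')\,dt',
\]
and likewise for $t\le0$. We have $f_a(0)=0$ for $d_{ak}>7R$. Set $\kappa=1+\log g$. Gr\"onwall's inequality for $\max_ae^{\kappa d_{ak}}f_a$, together with the trivial bound, gives a constant $C_1\ge1$ with
\begin{equation}
f_a(t)\le C\beta^3\min\big(1,e^{C_1\beta|t|-\kappa d_{ak}}\big)\le C\beta^3e^{|t|-d_{ak}/(C_1\beta)} .
\label{eq:lr}
\end{equation}
The last step uses $\kappa\ge1$ and $\min(1,y)\le y^{1/(C_1\beta)}$.

Duhamel's formula reads
\begin{equation}
(\partial_{\theta_a}e^{\im tK})A=\im\int_0^te^{\im t'K}\big[h_a,e^{\im(t-t')K}A\big]dt',
\label{eq:duhamel}
\end{equation}
and the integrand has norm $f_a(t'-t)$. Iterating the formula shows that a derivative of order $p$ of $e^{\im tK}$ increases operator norms by at most $(2|t|)^p$.

Let $G$ stand for $S_k^\omega$ or $\partial_\omega S_k^\omega$. By Eq.~\eqref{eq:time}, all $\theta$-derivatives of $G$ of order at most four are bounded by $C\beta^3$ on $\Theta$. By Eqs.~\eqref{eq:lr} and \eqref{eq:duhamel}, also
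\[
\|\partial_{\theta_a}G\|\le C\beta^3e^{-d_{ak}/(C_1\beta)} .
\]
Higher derivatives follow by interpolation. Suppose $\|\tilde G\|\le M\varepsilon^2$ and $\|\partial_{\theta_b}^2\tilde G\|\le M$ on $\Theta$, with $0<\varepsilon\le1$. Since $\beta\ge1$, a step of length $\varepsilon$ in coordinate $b$ stays in $\Theta$ for one of the two signs. Taylor's formula then gives $\|\partial_{\theta_b}\tilde G\|\le3M\varepsilon$. Start from the index in $\ba$ that is farthest from $y_k$ and apply this at most twice. Each application halves the decay rate, so Eq.~\eqref{eq:deriv} holds with $\xi=16C_1\beta$.

For Eq.~\eqref{eq:trunc0}, note that $A$ is constant on the segment from $\theta^{k,\ell}$ to $\theta$, which lies in $\Theta$. At most $g^{i+1}$ terms have $d_{ak}=i$, so $\sum_{a:\,d_{ak}>\ell}e^{-\kappa d_{ak}}\le Ce^{-\ell}$. Integrate Eq.~\eqref{eq:duhamel} along the segment, using the first bound in Eq.~\eqref{eq:lr}. Together with the trivial bound $2\|A\|$, this shows that $e^{\im tK}A$ changes by at most
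\[
C\beta^4(1+|t|)\min\big(1,e^{C_1\beta|t|-\ell}\big)\le C\beta^4(1+|t|)\,e^{|t|-\ell/\xi}.
\]
Inserting this in Eq.~\eqref{eq:time} proves Eq.~\eqref{eq:trunc0}.

For Eq.~\eqref{eq:trunc}, suppose first that $d_{\ba k}>\ell$. Then the derivative of the truncated score vanishes, and Eq.~\eqref{eq:deriv} suffices. If $d_{\ba k}\le\ell$, integrate one more derivative along the same segment. By Eq.~\eqref{eq:deriv} and (A3), the difference is at most
\[
C\beta^4\sum_{b:\,d_{bk}>\ell}e^{-4d_{bk}/\xi}\le C\beta^4\xi^De^{-2\ell/\xi}.\qedhere
\]
\end{proof}

\subsection{Size of the remainder}

\begin{lemma}\label{lem:remainder}
Let $\eta=C\beta^C(J^{-1/4}+e^{-r/\xi})$ and $\theta\in\Theta$. Under (A1), $\|T_k(\theta)\|_*\le\eta$. Under (A1) and (A3),
\begin{equation}
\|\partial_\ba T_k(\theta)\|_*\le\eta\,e^{-d_{\ba k}/\xi}\qquad(|\ba|\le2).
\end{equation}
\end{lemma}

\begin{proof}
The finite endpoints of the $J$ intervals are $\cot(\pi j/J)$. Number the intervals from either end, starting at $0$. For $1\le j\le(J-1)/2$, the $j$th one has length at most $(\pi/J)/\sin^2(\pi j/J)\le J/j^2$. If $\|X^\omega\|\le M$ and $\|\partial_\omega X^\omega\|\le M$ for all $\omega$, it follows that
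\[
\|X-\mathsf PX\|_*^2\le\frac{2M^2}J\Big[4+\sum_{j\ge1}\min(2,J/j^2)^2\Big]\le CM^2J^{-1/2}.
\]
Now write $T_k=(1-\mathsf P)S_k(\theta)+\mathsf P[S_k(\theta)-S_k(\theta^{k,r})]$. Apply the last bound and Eq.~\eqref{eq:deriv} to the first term. Apply Eq.~\eqref{eq:trunc0} or Eq.~\eqref{eq:trunc} to the second, since $\mathsf P$ does not increase $\|\cdot\|_*$.
\end{proof}

\section{Global PL inequality}\label{app:pl}

Let $\Pi_k$ be the orthogonal projection onto the complement of $\cY_k$ for $(\cdot,\cdot)_\rho$. It does not depend on $\theta$. It preserves means, because $X-\Pi_kX\in\cY_k$. We write $\partial_u$ for the derivative along $u\in\mathbb R^m$.

\subsection{Proof of Theorem~\ref{thm:main}}

By (A3), the matrix $(e^{-d_{ak}/(2\xi)})$ has row and column sums at most $C\xi^D$. The Schur test gives
\begin{equation}
\sum_k\Big(\sum_a|u_a|\,e^{-d_{ak}/(2\xi)}\Big)^2\le C\xi^{2D}\|u\|^2 .
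\label{eq:schur}
\end{equation}
Since $\max(d_{ak},d_{bk})\ge(d_{ak}+d_{bk})/2$, Lemma~\ref{lem:remainder} implies
\[
\sum_k\|\partial_uT_k\|_*^2\le C\xi^{2D}\eta^2\|u\|^2,\qquad\sum_k\|\partial_u^2T_k\|_*\le C\xi^{2D}\eta\,\|u\|^2 .
\]
By Eq.~\eqref{eq:deriv}, there is a constant $C_2$, independent of $r$ and $J$, such that the residuals
\[
S_k(\theta)-S_k^*\quad(\theta\in\Theta),\qquad[H_\theta,F_k]+Y_k+T_k(\theta)-S_k^*\quad((\theta,Y)\in\cK)
\]
have $\rho$-norm at most $C_2\beta^3$. Recall that $\xi=C\beta$ and $\mu=e^{-C\beta}$. A sufficiently large $C_*\ge5R$ therefore makes $\eta$ so small that, on all of $\Theta$,
\begin{equation}
\sum_k\|\partial_uT_k\|_*^2\le\|u\|^2,\qquad2C_2\beta^3\sum_k\|\partial_u^2T_k\|_*\le\mu\|u\|^2 .
\label{eq:small}
\end{equation}

\textbf{Part (a).} We have $\cL_{\rm ct}(\theta)=\sum_k\|\Pi_k(S_k(\theta)-S_k^*)\|_\rho^2$. By Eq.~\eqref{eq:split}, $\Pi_kS_k(\theta)=\Pi_k([H_\theta,F_k]+T_k(\theta))$. Differentiating twice gives
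\begin{equation}
\partial_u^2\cL_{\rm ct}=2\sum_k\big\|\Pi_k([H_u,F_k]+\partial_uT_k)\big\|_\rho^2+2\sum_k\big(\Pi_k(S_k-S_k^*),\partial_u^2T_k\big)_\rho .
\end{equation}
The $k$th family in the first sum has mean $[H_u,F_k]$. The first term is thus at least $2\mu\|u\|^2$ by Eq.~\eqref{eq:coercive}. It is at most $C\|u\|^2$ by Eqs.~\eqref{eq:upper} and \eqref{eq:small}. The second term has absolute value at most $\mu\|u\|^2$ by Eq.~\eqref{eq:small}. This proves $\mu\preceq\nabla^2\cL_{\rm ct}\preceq L$.

Strong convexity along the segment from $\theta$ to $\theta^*$ now gives
\[
0=\cL_{\rm ct}(\theta^*)\ge\cL_{\rm ct}(\theta)+\nabla\cL_{\rm ct}(\theta)\cdot(\theta^*-\theta)+\frac\mu2\|\theta^*-\theta\|^2\ge\cL_{\rm ct}(\theta)-\frac{\|\nabla\cL_{\rm ct}(\theta)\|^2}{2\mu},
\]
which is Eq.~\eqref{eq:pl}. The residuals vanish at $\theta^*$, so the gradient vanishes there even if $\theta^*$ is on the boundary of $\Theta$. Hence $\nabla\cL_{\rm ct}(\theta)=\bar G(\theta-\theta^*)$, where the averaged Hessian $\bar G$ has spectrum in $[\mu,L]$. A gradient step multiplies $\theta-\theta^*$ by $1-\bar G/L$, and projecting onto $\Theta$ does not increase the distance to $\theta^*$. This gives the stated rate.

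\textbf{Part (b).} Fix a direction $(u,Y')$ with $Y_k'\in\cY_k$, and put
\[
\Gamma=\sum_k\big\|[H_u,F_k]+Y_k'+\partial_uT_k\big\|_\rho^2 .
\]
By Eq.~\eqref{eq:coercive}, $\Gamma\ge\mu\|u\|^2$. The only nonlinear part of the residual in Eq.~\eqref{eq:joint} is $T_k$. By Eq.~\eqref{eq:small}, the second derivative of $\cL_{\rm joint}$ in this direction is therefore at least $2\Gamma-\mu\|u\|^2\ge\Gamma$. Equations~\eqref{eq:upper} and \eqref{eq:small} also give
\[
\sum_k\|Y_k'\|_\rho^2\le2\Gamma+C\|u\|^2\le(2+C/\mu)\,\Gamma .
\]
The balls $B(y_k,r+R)$ have at most $C\beta^{2D}$ sites. Lemma~\ref{lem:lower}(a) then yields $\|u\|^2+\|Y'\|^2\le e^{C\beta^{2D+1}}\Gamma$, as required.

\textbf{Part (c).} Equations~\eqref{eq:deriv} and \eqref{eq:schur} give $\|S_k(\theta)-S_k^*\|_*\le C\beta^C\|\theta-\theta^*\|_\infty$ and $\sum_k\|\partial_u^2S_k\|_*\le C\beta^C\|u\|^2$. The family $\partial_uS_k$ has mean $[H_u,F_k]$. By Eq.~\eqref{eq:coercive},
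\[
\partial_u^2\cL_{\rm av}=2\sum_k\|\partial_uS_k\|_\rho^2+2\sum_k(S_k-S_k^*,\partial_u^2S_k)_\rho\ge\big(2\mu-C\beta^C\|\theta-\theta^*\|_\infty\big)\|u\|^2 .
\]
Choose $\delta_0=e^{-C\beta}$ so that the bracket is at least $\mu$. The PL inequality follows as in (a). \qed

\subsection{Proof of Theorem~\ref{thm:general}}

(a) The scores are bounded in $\omega$ by Eq.~\eqref{eq:time}. By the sum rule, $S_k(\theta)+Y_k-S_k^*$ ranges over all square-integrable families with mean $A_k=[H_\theta-H',F_k]$. We minimize the expression for $\|X\|_\rho^2$ in Eq.~\eqref{eq:Q} entry by entry. By Cauchy--Schwarz, the optimum has $X_{ij}^\omega\propto[(1-s)p_j+sp_i]^{-1}$, so
\[
\cL_\infty(\theta)=\sum_k\sum_{ij}\Big(\Ew\frac1{(1-s)p_j+sp_i}\Big)^{-1}|(A_k)_{ij}|^2 .
\]
The weights are positive and do not depend on $\theta$. Thus $\cL_\infty$ is a quadratic form in $\theta-\theta^*$ that vanishes exactly when $H_{\theta-\theta^*}$ commutes with every $F_k$.

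(b) We have $\cL_{\rm lin}(\theta)=\sum_k\|\Pi_k([H_\theta,F_k]-S_k^*)\|_\rho^2$. Its second derivative along $u$ is $2\sum_k\|\Pi_k[H_u,F_k]\|_\rho^2$, which lies between $2\mu\|u\|^2$ and $C\|u\|^2$ by Eqs.~\eqref{eq:coercive} and \eqref{eq:upper}. The choice $Y_k=\bar Y_k(\theta^*)$ and Lemma~\ref{lem:remainder} give
\[
\mu\|\tilde\theta-\theta^*\|^2\le\cL_{\rm lin}(\theta^*)-\cL_{\rm lin}(\tilde\theta)\le\sum_k\|T_k(\theta^*)\|_*^2\le gn\,\eta^2 .
\]
None of these steps uses (A3). \qed

\section{Finite-sample analysis}\label{app:samples}

\subsection{Stochastic gradient descent for quasi-local losses}

The gradient estimator below follows the shared-copy scheme of Ref.~\cite{dl}, and projected stochastic steps with medians were used in Ref.~\cite{yang}. We control single coordinates with exponential weights, in the manner of Combes and Thomas~\cite{ct}.

\begin{lemma}\label{lem:sgd}
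Assume (A3), and let $M\ge\zeta\ge1$. Attach each coordinate $z_i$ to a site $x(i)$, with at most $M$ coordinates per site. Let $z$ range over a product of compact convex sets, one for each site. Let $f(z)=\langle O(z)\rangle_\rho$ for a known smooth Hermitian $O(z)$, and suppose that on this domain:
\begin{itemize}
\item[(i)] $\nabla^2f\succeq1/M$, and $\nabla f(z^*)=0$ at a point $z^*$ of the domain;
\item[(ii)] $|\partial_i\partial_jf|\le Me^{-d(x(i),x(j))/\zeta}$;
\item[(iii)] $\|\partial_iO\|\le M$, and for each integer $\ell\ge0$ there is a known Hermitian $O_i^\ell(z)\in\cA_{B(x(i),\ell)}$ with $\|\partial_iO-O_i^\ell\|\le Me^{-\ell/\zeta}$.
\end{itemize}
Then $N$ projected stochastic gradient steps, each using one copy and measurements of radius at most $\bar\ell$, give
\[
\mathbb E|z_{N,i}-z_i^*|^2\le CM^C\big(N^{-1}+e^{-2\bar\ell/\zeta}\big)\qquad\text{for every }i .
\]
\end{lemma}

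\begin{proof}
\emph{The estimator.} Set $O_i^{-1}=0$ and $\Delta_i^\ell=O_i^\ell-O_i^{\ell-1}$, so that $\|\Delta_i^\ell\|\le4Me^{-\ell/\zeta}$. For fermions, replace $\Delta_i^\ell$ by its even part. This preserves its expectation in the even state $\rho$ and does not increase its norm. For each $\ell$, color the coordinates greedily with $n_\ell\le Mg(1+2\ell)^D$ colors, so that coordinates of one color have disjoint balls of radius $\ell$.

Draw $\ell\in\{0,\dots,\bar\ell\}$ with probability $\pi_\ell\propto e^{-\ell/\zeta}$, and draw a color uniformly. The $\Delta_i^\ell$ of that color commute, and we measure them on one copy. For these $i$, let $\hat g_i$ be the outcome times $n_\ell/\pi_\ell$. For all other $i$, let $\hat g_i=0$. Then $\mathbb E\hat g_i=\langle O_i^{\bar\ell}\rangle_\rho$. Since $\pi_\ell\ge e^{-\ell/\zeta}/(2\zeta)$,
\begin{equation}
|\mathbb E\hat g_i-\partial_if|\le Me^{-\bar\ell/\zeta},\qquad\mathbb E\hat g_i^2\le\sum_\ell\frac{n_\ell}{\pi_\ell}\|\Delta_i^\ell\|^2\le CM^C .
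\label{eq:oracle}
\end{equation}
For $t\ge0$, let $z_{t+1}$ be the projection of $z_t-\lambda_t\hat g(z_t)$ onto the domain, with $\lambda_t=4M/(t+2)$.

\emph{The weights.} Fix $i$, and let $W$ be diagonal with $W_{jj}=e^{-\varkappa d(x(i),x(j))}$, where $0<\varkappa\le1/(2\zeta)$. Write $\nabla f(z)=\bar G(z-z^*)$ with the averaged Hessian $\bar G$. By (ii), an entry of $W\bar GW^{-1}-\bar G$ between sites at distance $d$ has absolute value at most
\[
Me^{-d/\zeta}(e^{\varkappa d}-1)\le M\varkappa d\,e^{-d/(2\zeta)} .
\]
The Schur test bounds the norm of this matrix by $C\varkappa M^2\zeta^{D+1}$. Taking $\varkappa=1/(CM^{D+4})$ makes it at most $1/(2M)$. By (i),
\[
W(z-z^*)\cdot W\nabla f(z)\ge\frac1{2M}\|W(z-z^*)\|^2 .
\]
Also $\sum_jW_{jj}^2\le CM\varkappa^{-D}$. By Eq.~\eqref{eq:oracle}, the weighted bias has squared norm at most $b^2=CM^Ce^{-2\bar\ell/\zeta}$, and $\mathbb E\|W\hat g\|^2\le\sigma^2=CM^C$.

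\emph{The recursion.} The projection acts site by site, and $W$ is constant on each site. The projection therefore does not increase the weighted distance to $z^*$. For $e_t=\mathbb E\|W(z_t-z^*)\|^2$, expanding the square and using $2b\sqrt{e_t}\le e_t/(2M)+2Mb^2$ gives
\[
e_{t+1}\le\Big(1-\frac{\lambda_t}{2M}\Big)e_t+2M\lambda_tb^2+\lambda_t^2\sigma^2=\frac t{t+2}\,e_t+\frac{8M^2b^2}{t+2}+\frac{16M^2\sigma^2}{(t+2)^2}.
\]
Multiply by $(t+1)(t+2)$ and sum over $0\le t<N$. This yields $e_N\le4M^2b^2+16M^2\sigma^2/N$. Since $W_{ii}=1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:samples}}

(a) Let $z=(\theta,Y)$, with real orthonormal coordinates on each $\cY_k$ attached to $y_k$. By Eq.~\eqref{eq:estimable}, we may take
\[
O(z)=\sum_k\mathsf O_k[X_k(z)],\qquad X_k(z)=[H_\theta,F_k]+Y_k+T_k(\theta).
\]
We check the hypotheses of Lemma~\ref{lem:sgd} with $M=e^{C\beta^{2D+1}}$ and $\zeta=4\xi$. There are at most $M$ coordinates per site, and (i) is Theorem~\ref{thm:main}(b).

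A unit vector of $\cY_k$ has $*$-norm at most $q^{|B(y_k,r+R)|/2}$. Write $d_{ik}=d(x(i),y_k)$. Lemmas~\ref{lem:local} and \ref{lem:remainder} give, with $M_1=e^{C\beta^{2D}}$,
\begin{equation}
\|X_k\|_*\le M_1,\qquad\|\partial_iX_k\|_*\le M_1e^{-d_{ik}/\xi},\qquad\|\partial_i\partial_jX_k\|_*\le M_1e^{-(d_{ik}+d_{jk})/(2\xi)} .
\label{eq:Xbounds}
\end{equation}
The map $\mathsf O_k$ is a sum of a quadratic and a linear part. Both are bounded from $\|\cdot\|_*$ to the operator norm, because $\alpha$ is bounded. The product rule and summation over $k$ therefore give (ii) and $\|\partial_iO\|\le M$.

For the rest of (iii), take $\ell'\ge r$ and replace $S_k(\theta)$ by $S_k(\theta^{k,\ell'})$ in the definition of $T_k$. The modified $X_k$ is supported on $B(y_k,\ell'+R)$ and depends only on coordinates with $d_{ik}\le\ell'$. The modified $\partial_iO$ is thus supported on $B(x(i),2\ell'+R)$. By Eqs.~\eqref{eq:trunc} and \eqref{eq:Xbounds}, it differs from $\partial_iO$ by at most
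\[
C\beta^CM_1\sum_ke^{-(\ell'+d_{ik})/\xi}\le C\beta^CM_1e^{-\ell'/\xi}.
\]
For $\ell\ge2r+R$, let $O_i^\ell$ be this observable with $\ell'=\lfloor(\ell-R)/2\rfloor$. For smaller $\ell$, let $O_i^\ell=0$. This enlarges $M$ by at most a factor $e^{(2r+R)/\zeta}\le e^{C\beta}$. Lemma~\ref{lem:sgd} now gives Eq.~\eqref{eq:rate}.

(b) Use (a) with $N=\lceil e^{C\beta^{2D+1}}\rceil$ and $\bar\ell=\lceil C\beta^{2D+2}\rceil$. By Markov's inequality, each given coordinate is within $\delta_0/2$ of its true value with probability at least $3/4$. Take the coordinatewise median $\bar\theta\in\Theta$ of $O(\log(2m/\delta))$ independent runs. Hoeffding's inequality and a union bound give $\|\bar\theta-\theta^*\|_\infty\le\delta_0/2$ with probability at least $1-\delta/2$.

On this event, the box $\Theta\cap\{\theta:\|\theta-\bar\theta\|_\infty\le\delta_0/2\}$ contains $\theta^*$ and lies in the region of Theorem~\ref{thm:main}(c). Apply Lemma~\ref{lem:sgd} to $\cL_{\rm av}$ on this box, with fresh copies. The checks in (a) apply with $X_k=S_k(\theta)$ and $M_1=C\beta^3$, so now $M=e^{C\beta}$. Choose $N=\lceil e^{C\beta}\epsilon^{-2}\rceil$ and $\bar\ell=\lceil C\beta[\beta+\log(1/\epsilon)]\rceil$, and take medians again. The error is at most $\epsilon$ in every coordinate, except with probability $\delta/2$. Adding the copies used in the two stages gives Eq.~\eqref{eq:copies}. \qed

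\end{document}
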